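\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\Lop}{\mathscr{L}}
\newcommand{\Sn}{\mathcal{S}^{n}}
\newcommand{\Bb}{\bar B}
\newcommand{\Rb}{\bar R}

\title{A short proof of local convergence and robustness of off-policy
reinforcement learning for stochastic $H_\infty$ control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-policy reinforcement learning (RL) is considered for the $H_\infty$ control of a linear It\^o system with state-dependent noise, whose generalized algebraic Riccati equation (GARE) has a stabilizing solution. Guo, Jiang and Zhang proved that their RL algorithm converges to this solution if it starts in a specified ball and uses exact conditional expectations satisfying a rank condition. Their argument relies on the theorems of Kantorovich and Rall. Here the result is derived from one elementary matrix estimate and one application of It\^o's formula. No theory of Newton's method is used, stability of the iterates is not needed, and the ball obtained has more than twice the original radius. Short proofs are also given of the local quadratic rate and of local input-to-state stability under small evaluation errors. For such errors, the limiting error in the GARE solution is shown to be of second order.
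\end{abstract}

\noindent\textit{Key words:} Stochastic $H_\infty$ control; Reinforcement learning; Generalized algebraic Riccati equation; Off-policy learning.

\section{Introduction}

Reinforcement learning (RL) designs a controller from measured trajectories when no model is available. For continuous-time linear systems, many RL methods implement the policy iteration of \citet{kleinman}. \citet{jj} showed that a single batch of data satisfying a rank condition is enough to carry out this iteration. \citet{pbj} proved that the iteration is locally input-to-state stable with respect to evaluation errors.

In $H_\infty$ control the Riccati equation has an indefinite quadratic term, so Kleinman's monotonicity argument does not apply. One remedy is to use two nested loops, as \citet{sj} do for It\^o systems. Another is the simultaneous policy update (SPU) algorithm of \citet{wl}, which has a single loop; an off-policy version for deterministic systems is given by \citet{lwh}. \citet{gjz} developed an off-policy SPU algorithm for the generalized algebraic Riccati equation (GARE) of an It\^o system. Their main result, Theorem~3 of that paper, states that it converges from every point of a specified ball $\mathcal P_0$ around the stabilizing solution.

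Theirs is the only proof of this theorem that we know. It identifies SPU with Newton's method, applies Kantorovich's theorem, and verifies the hypotheses of that theorem by a further theorem of \citet{rall}. It then uses a spectral stability result to show that the regression matrix has full rank, and a second computation to identify the solution of the regression. The accompanying rate and robustness theorems use the $\mathscr H$-representation of Lyapunov operators and a chain of perturbation bounds for matrix inverses.

The purpose of this paper is to prove the main theorem, and the other three theorems of \citet{gjz}, by a shorter route. The theorems keep their original numbers, and all of them assume that the GARE has a stabilizing solution. The contributions are as follows.

1) The Lyapunov operator of a gain near the optimal one is bounded below by the triangle inequality. With a completed square, this gives both the solvability of each step and its error bound (Lemma~\ref{lem:gain}). Convergence on a ball containing $\mathcal P_0$ follows by induction. The Newton reformulation, the theorems of Kantorovich and Rall, and the stability of the iterates all drop out.

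2) For exact data satisfying the rank condition, one identity determines the solution set of the regression for every gain (Lemma~\ref{lem:data}). No separate full-rank lemma is needed, and the main theorem follows at once.

3) Local robustness to small errors is deduced from the fact that one step of the algorithm is a rational map, without any perturbation formula. Lemma~\ref{lem:gain} adds a second-order bound on the limiting error.

The ingredients have earlier sources. The completed square goes back to \citet{kleinman}. It is used by \citet{pbj} and in Appendix~A of \citet{gjz} to obtain a rate on a ball of unspecified size. The radius found below is the classical one for Newton's method \citep{rh,tw}, whose derivation also compares the derivative with its value at the solution. The rank argument descends from \citet{jj}, and Lemma~\ref{lem:data} merges the two computations of \citet{gjz}. The induction for input-to-state stability is that of \citet{pbj}. Smoothness of policy iteration maps is used for stochastic games by \citet{hand} and \citet{wang}.

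The closest analysis is that of \citet{rsb}, for the deterministic discrete-time regulator with positive definite weights. They also combine the completed square with a bound on the inverse Lyapunov operator, and they obtain an explicit ball and a second-order limiting error. Their proof shows that every iterate is stabilizing and writes the value error as a positive semidefinite series. Lemma~\ref{lem:gain} uses neither step and allows the indefinite weight of the $H_\infty$ problem.

Section~2 states the problem and proves the basic estimate. Sections~3 and~4 treat the model-based and off-policy algorithms, and Section~5 treats robustness. Section~6 gives an example and Section~7 concludes. The proof of the main theorem consists of Lemma~\ref{lem:gain}, Theorem~\ref{th:spu} and Lemma~\ref{lem:data}.

\medskip
\noindent\textit{Notations:} $\Sn$ is the space of real symmetric $n\times n$ matrices and $\Sn_+$ is its positive semidefinite cone. $\|\cdot\|_2$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. An operator on $\Sn$ has the norm $\|\cdot\|$ induced by $\|\cdot\|_F$, and $\sigma(\cdot)$ is its set of complex eigenvalues. $\mathcal C_-$ is the open left half-plane, and $\mathcal B_\delta(P^*)=\{P\in\Sn:\|P-P^*\|_F\le\delta\}$.

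\section{Problem formulation and preliminaries}

\subsection{Problem formulation}

The system is
\begin{equation}\label{sys}
\mathrm dx=(Ax+Bu+Ev)\,\mathrm dt+A_1x\,\mathrm dW,\qquad
z=\begin{bmatrix}Cx\\ Du\end{bmatrix},
\end{equation}
where $W$ is a scalar Brownian motion with filtration $\{\mathcal F_t\}$ and $x(0)\in\mathcal R^n$ is deterministic. The control $u\in\mathcal R^m$ and the disturbance $v\in\mathcal R^p$ are nonanticipative and mean square integrable on bounded intervals. Put $Q=C^\top C$ and $R=D^\top D$, and assume $R\succ0$.

Given $\gamma>0$, the $H_\infty$ problem asks for a mean square stabilizing feedback under which the $\mathcal L_2$ gain from $v$ to $z$ is less than $\gamma$. It leads to the GARE \citep{zxc}
\begin{equation}\label{gare}
PA+A^\top P+A_1^\top PA_1+Q-PGP=0,\qquad G:=BR^{-1}B^\top-\gamma^{-2}EE^\top .
\end{equation}

\begin{assumption}\label{as}
GARE \eqref{gare} has a stabilizing solution $P^*\in\Sn$. That is, $\mathbb E\|x(t)\|_2^2\to0$ for every initial state of $\mathrm dx=(A-GP^*)x\,\mathrm dt+A_1x\,\mathrm dW$.
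\end{assumption}

The hypotheses of \citet{gjz} involve this solution together with stabilizability and exact detectability conditions. We use only Assumption~\ref{as}.

\subsection{Preliminaries on policy evaluation}

It is convenient to treat the two inputs as one. For policies $u=-Lx$ and $v=-Fx$, write
\[
w=\begin{bmatrix}u\\v\end{bmatrix},\qquad
K=\begin{bmatrix}L\\F\end{bmatrix},\qquad
\Bb=[\,B\ \ E\,],\qquad
\Rb=\begin{bmatrix}R&0\\0&-\gamma^2I_p\end{bmatrix}.
\]
Then $G=\Bb\Rb^{-1}\Bb^\top$. Define $K(P)=\Rb^{-1}\Bb^\top P$, $K^*=K(P^*)$, and
\[
\Lop_K(X)=X(A-\Bb K)+(A-\Bb K)^\top X+A_1^\top XA_1,\qquad Q_K=Q+K^\top\Rb K .
\]
A gain $K$ is evaluated by solving the generalized Lyapunov equation (GLE)
\begin{equation}\label{gle}
\Lop_K(X)+Q_K=0,\qquad X\in\Sn .
\end{equation}

For the closed loop in Assumption~\ref{as}, It\^o's formula shows that $\mathbb E[xx^\top]$ solves the linear differential equation generated by the adjoint of $\Lop_{K^*}$. These solutions tend to zero, and their initial values span $\Sn$. Hence $\sigma(\Lop_{K^*})\subset\mathcal C_-$, and we may define
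\[
a:=\|\Lop_{K^*}^{-1}\|,\qquad \kappa:=3a\|G\|_2 .
\]

\begin{lemma}\label{lem:gain}
Let Assumption~\ref{as} hold, and let $K=K^*+\Delta K$ with $3a\|\Bb\,\Delta K\|_2\le1$. Then GLE \eqref{gle} has exactly one solution $P_K$, and
\[
\|P_K-P^*\|_F\le3a\,\|\Delta K^\top\Rb\,\Delta K\|_F .
\]
\end{lemma}

\begin{proof}
For $Y\in\Sn$ we have $\Lop_K(Y)=\Lop_{K^*}(Y)-Y\Bb\,\Delta K-(Y\Bb\,\Delta K)^\top$. Therefore
\begin{equation}\label{lower}
\|\Lop_K(Y)\|_F\ge\Big(\frac1a-\frac2{3a}\Big)\|Y\|_F=\frac{\|Y\|_F}{3a}.
\end{equation}
So $\Lop_K$ is invertible, and $P_K$ exists and is unique. By \eqref{gare} and $\Bb^\top P^*=\Rb K^*$,
\begin{align*}
\Lop_K(P^*-P_K)&=\Lop_K(P^*)+Q_K\\
&=K^{*\top}\Rb K^*-K^{*\top}\Rb K-K^\top\Rb K^*+K^\top\Rb K
=\Delta K^\top\Rb\,\Delta K .
\end{align*}
Now take $Y=P^*-P_K$ in \eqref{lower}.
\end{proof}

\section{Model-based SPU algorithm}

\subsection{The algorithm and its initial set}

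\begin{algo}[Model-based SPU]\label{alg:spu}
Choose $P^0\in\Sn$ and set $K^0=K(P^0)$. For $i=0,1,\dots$:
\begin{enumerate}
\item (Policy evaluation) Let $P^{i+1}$ solve \eqref{gle} with $K=K^i$.
\item (Policy improvement) Set $K^{i+1}=K(P^{i+1})$.
\end{enumerate}
\end{algo}

The initial set of \citet{gjz} is
\[
\mathcal P_0=\Big\{P\in\Sn:\|P-P^*\|_F\le\frac{2-\sqrt2}{2c_0a_0}\Big\}.
\]
Here $a_0\ge a$, and $c_0>0$ is a Lipschitz constant on $\Sn_+$ of $P\mapsto\Lop_{K(P)}$, the derivative of the left side of \eqref{gare}. If operators are measured by the Frobenius norm of their matrices in an orthonormal basis, the constants can only increase, so that convention is covered too.

\subsection{Convergence analysis}

\begin{theorem}\label{th:spu}
Let Assumption~\ref{as} hold and let $q:=\kappa\|P^0-P^*\|_F<1$. Then every GLE in Algorithm~\ref{alg:spu} has exactly one solution, and
\begin{equation}\label{rate}
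\|P^{i+1}-P^*\|_F\le\kappa\|P^i-P^*\|_F^2\le q\|P^i-P^*\|_F\qquad(i\ge0).
\end{equation}
In particular, $P^i\to P^*$. Every $P^0\in\mathcal P_0$ satisfies the hypothesis, with $q<1/2$.
\end{theorem}

\begin{proof}
Suppose that $\Delta P=P^i-P^*$ satisfies $\kappa\|\Delta P\|_F\le q$, as it does for $i=0$. For $\Delta K=K^i-K^*=\Rb^{-1}\Bb^\top\Delta P$ we have
\[
\Bb\,\Delta K=G\,\Delta P,\qquad \Delta K^\top\Rb\,\Delta K=\Delta P\,G\,\Delta P .
\]
The first identity gives $3a\|\Bb\,\Delta K\|_2\le q<1$, so Lemma~\ref{lem:gain} applies. The second turns its conclusion into \eqref{rate}. The error has not increased, so the induction continues.

For the last claim, take a unit eigenvector $\xi$ of $G$ whose eigenvalue satisfies $|\lambda|=\|G\|_2$, and put $H=\xi\xi^\top$. Then $\|H\|_F=1$ and $(\Lop_{K(H)}-\Lop_{K(0)})(H)=-2HGH=-2\lambda H$. Thus $c_0\ge2\|G\|_2$, and on $\mathcal P_0$ we get $q\le3(2-\sqrt2)/4<1/2$.
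\end{proof}

The next theorem records the local stability and rate statements. It is needed only for the robustness analysis, and is proved in Appendix~A.

\begin{theorem}\label{th:local}
Let Assumption~\ref{as} hold. For each $\varepsilon_0\in(0,1)$ there are $\delta_0,k_0>0$ such that, whenever $P^i\in\mathcal B_{\delta_0}(P^*)$ in Algorithm~\ref{alg:spu},
\begin{itemize}
\item[(i)] $\sigma(\Lop_{K(P^i)})\subset\mathcal C_-$;
\item[(ii)] $\|P^{i+1}-P^*\|_F\le k_0\|P^i-P^*\|_F^2$ and $\|P^{i+1}-P^*\|_F\le\varepsilon_0\|P^i-P^*\|_F$.
\end{itemize}
\end{theorem}

\begin{remark}
\citet{gjz} take their balls in $\Sn_+$. Working in $\Sn$ includes that case and removes any need to check that the iterates remain positive semidefinite.
\end{remark}

\section{Model-free off-policy RL algorithm}

Let a behavior input $w$ drive system \eqref{sys}, and fix intervals $[t_j,t_j+\Delta t]$, $j=1,\dots,s$. For a quadratic polynomial $f(x,w)$ and for $X\in\Sn$, write
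\begin{align*}
\langle f\rangle_j&=\mathbb E\Big[\int_{t_j}^{t_j+\Delta t}f(x(\tau),w(\tau))\,\mathrm d\tau\,\Big|\,\mathcal F_{t_j}\Big],\\
d_j(X)&=\mathbb E\big[x(t_j+\Delta t)^\top Xx(t_j+\Delta t)\,\big|\,\mathcal F_{t_j}\big]-x(t_j)^\top Xx(t_j).
\end{align*}
We fix versions of the conditional expectations for monomials and extend them linearly. As in Theorem~3 of \citet{gjz}, these data are assumed to be known exactly.

The \emph{rank condition} requires full column rank of the matrix whose $j$th row lists the $n(n+1)/2+nm+np$ numbers $\langle x_kx_l\rangle_j$ $(k\le l)$ and $\langle x_kw_l\rangle_j$. Up to the order and scaling of its columns, this is their matrix $[\mathcal I_{\tilde x},\mathcal I_{xu},\mathcal I_{xv}]$. The condition says that a linear combination $f$ of the monomials $x_kx_l$ and $x_kw_l$ is the zero polynomial whenever $\langle f\rangle_j=0$ for all $j$.

For a target gain $K$, the regression is the linear system
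\begin{equation}\label{reg}
d_j(X)+\big\langle x^\top Q_Kx-2(w+Kx)^\top\Theta x\big\rangle_j=0,\qquad j=1,\dots,s,
\end{equation}
in the unknowns $X\in\Sn$ and $\Theta\in\mathcal R^{(m+p)\times n}$. For $K=K^i$ this is their equation $\Phi^i\Xi^{i+1}=\Upsilon^i$, written row by row. Forming it requires none of $A$, $A_1$, $B$, $E$.

\begin{lemma}\label{lem:data}
Almost surely, if the rank condition holds, then for every gain $K$ the solutions of \eqref{reg} are exactly the pairs $(X,\Bb^\top X)$ in which $X$ solves GLE \eqref{gle}.
\end{lemma}

\begin{proof}
By It\^o's formula,
\[
\mathrm d(x^\top Xx)=\big(x^\top\Lop_0(X)x+2w^\top\Bb^\top Xx\big)\,\mathrm dt+2x^\top XA_1x\,\mathrm dW .
\]
On $[0,T]$, the square root of the quadratic variation of the last term is at most a constant times $\sup_{t\le T}\|x(t)\|_2^2$. This is integrable by the standard moment bound for linear stochastic equations with square integrable inputs. The term is therefore a martingale, by the Burkholder--Davis--Gundy inequality. Hence
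\[
d_j(X)=\langle x^\top\Lop_0(X)x+2w^\top\Bb^\top Xx\rangle_j
\]
almost surely, and by linearity one null set serves for all $X$. Since $x^\top\Lop_0(X)x=x^\top\Lop_K(X)x+2(Kx)^\top\Bb^\top Xx$, the left side of \eqref{reg} equals $\langle f\rangle_j$, where
\[
f(x,w)=x^\top\big(\Lop_K(X)+Q_K\big)x+2(w+Kx)^\top\big(\Bb^\top X-\Theta\big)x .
\]
By the rank condition, \eqref{reg} holds if and only if $f$ is the zero polynomial. As $x$ and $w+Kx$ can be chosen freely, this means that $\Lop_K(X)+Q_K=0$ and $\Theta=\Bb^\top X$.
\end{proof}

\begin{algo}[Off-policy RL]\label{alg:rl}
Collect data satisfying the rank condition, and start from $K^0=K(P^0)$. For $i=0,1,\dots$:
\begin{enumerate}
\item Let $(P^{i+1},\Theta^{i+1})$ be the least-squares solution of \eqref{reg} with $K=K^i$.
\item Set $K^{i+1}=\Rb^{-1}\Theta^{i+1}$.
\end{enumerate}
\end{algo}

We can now prove the main theorem.

\begin{theorem}\label{th:rl}
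Let Assumption~\ref{as} hold, and let $P^0\in\mathcal P_0$ or, more generally, $\kappa\|P^0-P^*\|_F<1$. Almost surely, if the exact data satisfy the rank condition, then Algorithm~\ref{alg:rl} is well defined, its iterates satisfy \eqref{rate}, and $P^i\to P^*$, $K^i\to K^*$.
\end{theorem}

\begin{proof}
Suppose that Algorithms~\ref{alg:spu} and~\ref{alg:rl} have the same gain $K^i$, as they do for $i=0$. By Theorem~\ref{th:spu}, its GLE has exactly one solution $P^{i+1}$. By Lemma~\ref{lem:data}, system \eqref{reg} has exactly one solution, namely $(P^{i+1},\Bb^\top P^{i+1})$. This is then also its only least-squares solution, and $K^{i+1}=K(P^{i+1})$. So the two algorithms coincide, and Theorem~\ref{th:spu} gives the result.
\end{proof}

\begin{remark}
A linear system with exactly one solution has full column rank, so the full rank of $\Phi^i$ comes out of the proof. Also, the initial gain need not have the form $K(P^0)$, which involves $B$ and $E$. For any $K^0$ close enough to $K^*$, Lemmas~\ref{lem:gain} and~\ref{lem:data} give $\kappa\|P^1-P^*\|_F<1$ and $K^1=K(P^1)$, and Theorem~\ref{th:rl} applies from there.
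\end{remark}

\section{Robustness analysis}

We use the error model of \citet{gjz}, which follows \citet{pbj}. Let
\[
M(P)=\begin{bmatrix}\Lop_0(P)+Q&PB&PE\\ B^\top P&R&0\\ E^\top P&0&-\gamma^2I_p\end{bmatrix},
\]
and let $[\,\cdot\,]_{kl}$ denote the blocks of this partition. Note that
\[
[\,I_n\ \ {-K^\top}]\,M(X)\,[\,I_n\ \ {-K^\top}]^\top=\Lop_K(X)+Q_K .
\]

\begin{algo}[SPU with errors]\label{alg:err}
Choose $\hat P^0\in\Sn$, and let $\Delta M^i\in\mathcal S^{n+m+p}$ be arbitrary errors. For $i=0,1,\dots$:
\begin{enumerate}
\item With $\hat M^i=M(\hat P^i)+\Delta M^i$, form the gain
\[
\hat K^i=\begin{bmatrix}[\hat M^i]_{22}^{-1}[\hat M^i]_{21}\\[2pt] [\hat M^i]_{33}^{-1}[\hat M^i]_{31}\end{bmatrix}.
\]
\item Let $\hat P^{i+1}$ solve \eqref{gle} with $K=\hat K^i$.
\end{enumerate}
\end{algo}

The Robust SPU procedure of \citet{gjz} is the case $\Delta M^0=0$. Write $\|\Delta M\|_{l_\infty}=\sup_i\|\Delta M^i\|_F$. Items (i)--(iii) below are their robustness theorem, and item (iv) is an addition. The proof is in Appendix~B.

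\begin{theorem}\label{th:iss}
Let Assumption~\ref{as} hold, let $\varepsilon_0\in(0,1)$, and let $\delta_0$ be any radius for which the conclusions of Theorem~\ref{th:local} hold. There are $\delta_1,k_3,k_4>0$ such that, if $\hat P^0\in\mathcal B_{\delta_0}(P^*)$ and $\|\Delta M\|_{l_\infty}<\delta_1$, then:
\begin{itemize}
\item[(i)] for all $i$, the blocks $[\hat M^i]_{22}$ and $[\hat M^i]_{33}$ are invertible and $\sigma(\Lop_{\hat K^i})\subset\mathcal C_-$;
\item[(ii)] for all $i$,
\[
\|\hat P^i-P^*\|_F\le\varepsilon_0^{\,i}\|\hat P^0-P^*\|_F+\frac{k_3}{1-\varepsilon_0}\|\Delta M\|_{l_\infty};
\]
\item[(iii)] $\Delta M^i\to0$ implies $\hat P^i\to P^*$;
\item[(iv)] $\limsup_i\|\hat P^i-P^*\|_F\le k_4\limsup_i\|\Delta M^i\|_F^2$.
\end{itemize}
\end{theorem}

\section{Numerical example}

The following example can be checked by hand. Take $n=m=p=1$, $A=-1$, $A_1=B=E=R=1$, $Q=3/2$ and $\gamma^2=2$. Then $G=1/2$, $P^*=1$ and $\Lop_{K^*}=-2$, so $a=1/2$ and $\kappa=3/4$.

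With the best constants $c_0=1$ and $a_0=1/2$, the ball $\mathcal P_0$ has radius $2-\sqrt2\approx0.586$. Theorems~\ref{th:spu} and~\ref{th:rl} allow $|P^0-1|<4/3$. The exact iteration is
\[
P^{i+1}=\frac{3+(P^i)^2}{2+2P^i}.
\]
From $P^0=0$, which lies outside $\mathcal P_0$, it gives $3/2$, $21/20$, $1641/1640,\dots$

Now let $[\Delta M^i]_{21}=[\Delta M^i]_{12}=\eta$ for all $i$, with the other entries zero. Algorithm~\ref{alg:err} becomes
\[
\hat P^{i+1}=\frac{3+(\hat P^i)^2+4\eta\hat P^i+2\eta^2}{2+2\hat P^i+4\eta}.
\]
For small $\eta$ it has the fixed point $\sqrt{4+2\eta^2}-1=1+\eta^2/2+O(\eta^4)$. The exponent $2$ in Theorem~\ref{th:iss}(iv) therefore cannot be increased.

\section{Conclusions}

When the GARE has a stabilizing solution and the exact data satisfy the rank condition, the local convergence theorem of \citet{gjz} follows from a triangle inequality, a completed square and It\^o's formula. Their rate and robustness theorems need in addition only the continuity of eigenvalues and the mean value inequality. Like the original theorems, these results are local, and they do not say how many sample paths are needed to make the evaluation errors small.

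\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{th:local}}

Since $\sigma(\Lop_{K^*})\subset\mathcal C_-$ and eigenvalues vary continuously, (i) holds for all small $\delta_0$. Require also that $\kappa\delta_0\le\varepsilon_0$. Then Theorem~\ref{th:spu}, started at $P^i$, gives (ii) for any positive $k_0\ge\kappa$. \qed

\section{Proof of Theorem~\ref{th:iss}}

Let $\hat K(P,Z)$ be the gain that Algorithm~\ref{alg:err} forms from $M(P)+Z$, and let $T(P,Z)$ be the solution of its GLE. Both are defined on the open set $\mathcal U\subset\Sn\times\mathcal S^{n+m+p}$ where the $(2,2)$ and $(3,3)$ blocks of $M(P)+Z$ are invertible and $\sigma(\Lop_{\hat K(P,Z)})\subset\mathcal C_-$. By Cramer's rule they are rational there, with nonvanishing denominators, and hence continuously differentiable.

Since $\hat K(P,0)=K(P)$, the map $T(\cdot,0)$ is the exact SPU step. By Theorem~\ref{th:local}(i), $\mathcal U$ contains the compact set $\mathcal B_{\delta_0}(P^*)\times\{0\}$. It therefore contains
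\[
\mathcal V=\mathcal B_{\delta_0}(P^*)\times\{Z:\|Z\|_F\le\rho\}
\]
for some $\rho>0$. As $\mathcal V$ is compact and convex, the mean value inequality gives a common Lipschitz constant $k_3>0$ for $T$ and $\hat K$ on $\mathcal V$, with respect to the norm $\|P\|_F+\|Z\|_F$.

Choose $0<\delta_1\le\min\{\rho,(1-\varepsilon_0)\delta_0/k_3\}$, and put $r_i=\|\hat P^i-P^*\|_F$ and $h_i=\|\Delta M^i\|_F$. If $r_i\le\delta_0$, then $(\hat P^i,\Delta M^i)\in\mathcal V$, and Theorem~\ref{th:local}(ii) gives
\begin{equation}\label{step}
r_{i+1}\le\|T(\hat P^i,0)-P^*\|_F+k_3h_i\le\varepsilon_0r_i+k_3h_i\le\delta_0 .
\end{equation}
By induction, every pair $(\hat P^i,\Delta M^i)$ lies in $\mathcal V\subset\mathcal U$, which is (i). Iterating \eqref{step} gives (ii). For the finite upper limits $\bar r=\limsup r_i$ and $\bar h=\limsup h_i$, \eqref{step} gives $\bar r\le k_3\bar h/(1-\varepsilon_0)$, which proves (iii).

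For (iv), use $\hat K(P^*,0)=K^*$ to obtain
\[
\limsup_i\|\hat K^i-K^*\|_F\le k_3(\bar r+\bar h)\le c\bar h,\qquad c:=k_3+\frac{k_3^2}{1-\varepsilon_0}.
\]
The constant $c$ does not depend on $\delta_1$, so we may also require $3a\|\Bb\|_2\,c\,\delta_1<1$. Lemma~\ref{lem:gain} then applies to $\hat K^i$ for all large $i$ and yields $\bar r\le3a\|\Rb\|_2\,c^2\bar h^2$. \qed

\end{document}
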